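# Deterministic and Strongly Linearizable LL/SC that Preserves History Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider implementations of $m$ LL/SC objects for $n$ processes from bounded base objects, where each process has at most $\tau$ outstanding LL() operations. Bencivenga, Habashi, and Woelfel recently showed that $O(m+n\tau)$ CAS and fetch-and-increment/decrement (FAID) objects suffice, even if quiescent history independence (QHI) must be preserved. Their algorithm is randomized, its constant step bound holds in expectation against the weak adaptive adversary, and it is not strongly linearizable.

We give a QHI-preserving algorithm that is deterministic, is strongly linearizable, and has constant worst-case step complexity. It uses the same primitives and asymptotically the same number of base objects, and its tags are longer by a constant factor. This answers their questions about determinism, the strong adaptive adversary, and strong linearizability with a single algorithm.

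We also determine the role of FAID. If QHI is not required, the other guarantees can be obtained from $O(m+n\tau)$ CAS objects and registers, with tags of $O(\log(m+n))$ bits. If it is required, every deterministic algorithm based on read, write, swap, and CAS has worst-case step complexity $\Omega(\log n)$, regardless of space.

## 1 Introduction

A successful Compare-And-Swap (CAS) shows that a word has the expected value, but not that the word has kept this value since it was read. This is the ABA problem. Load-Linked/Store-Conditional (LL/SC) provides the stronger guarantee: an SC() fails if any SC() has succeeded since the caller's last LL(). Common hardware offers only restricted forms of LL/SC, so the primitive has to be built in software.

The best known space bound for many LL/SC objects with constant step complexity and bounded base objects is due to Bencivenga, Habashi, and Woelfel [6]. With at most $k$ outstanding LL() operations in total, their algorithm uses $O(m+k)$ CAS and FAID objects. It is also *QHI-preserving*: when no call is pending and no LL() is outstanding, shared memory depends only on the values of the $m$ objects. Its SC() takes constant expected time against the weak adaptive adversary. The authors ask whether their space bound, their QHI property, or both can be achieved deterministically, against the strong adaptive adversary, or with strong linearizability.

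For $k=n\tau$, all of these can be achieved together.

**Theorem 1.** *Suppose that at most $k$ LL() operations are outstanding at any time. Then $m$ LL/SC objects with values in a finite set $U$ have a deterministic, strongly linearizable, QHI-preserving implementation for $n$ processes from $O(m+k+n)$ CAS and FAID objects, in which every operation takes $O(1)$ steps in the worst case. The $m$ words that hold the values carry tags of $4\log(k+n)+O(1)$ bits, and no base object has more than $\log|U|+O(\log(m+n))$ bits.*

The table compares the results for $k=n\tau$. A dash means that the property is not claimed.

| | $O(1)$ steps | Base objects | Primitives | QHI-preserving | Strongly linearizable |
|---|---|---|---|---|---|
| [8] | worst case | $O(m+n^2\tau)$ | CAS, registers | – | – |
| [6] | expected, weak adversary | $O(m+n\tau)$ | CAS, FAID | yes | – |
| [7], with Swap() | expected, weak adversary | $O(m+n\tau)$ | CAS, FAID, swap | yes | – |
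| Section 3, with Swap() | worst case | $O(m+n\tau)$ | CAS, FAID, swap | yes | – |
| **Theorem 1** | worst case | $O(m+n\tau)$ | CAS, FAID | yes | yes |
| Theorem 18 | worst case | $O(m+n\tau)$ | CAS, registers | no | yes |

### 1.1 Determinism and Strong Linearizability

The algorithm of [6] uses randomness to find a tag that no process is protecting. Our SC() does not wait until such a search succeeds. It advances the search by one probe and uses *the state of the search* as its tag. An invariant like that of long-lived renaming shows that $O(k+n)$ counters suffice for the searches of all processes.

This yields a deterministic *basic algorithm*, which is linearizable. It also supports Swap() if the words holding the values do, and so it derandomizes the recent swappable LL/SC of Bencivenga and Woelfel [7] as well.

Linearizable objects can give a strong adaptive adversary additional power over a randomized algorithm that uses them. Strongly linearizable objects do not [9]. In [6], an LL() that is overtaken by an SC() is linearized retroactively. We avoid this with a helping protocol in which the step that linearizes an LL() is known when that step occurs. The protocol needs $O(n)$ base objects for the whole collection and leaves no trace in memory.

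There are two costs relative to [6]. First, its tags have $\log k+O(1)$ bits, whereas ours have $3\log(k+n)+O(1)$ bits in the basic algorithm and $4\log(k+n)+O(1)$ bits in Theorem 1. Second, our space bound has an additive term $n$. This term matters only if both $k$ and $m$ are $o(n)$. Neither algorithm supports multi-word values, as that of Blelloch and Wei [8] does.

### 1.2 History Independence

Attiya, Bender, Farach-Colton, Oshman, and Schiller defined history independence for concurrent objects, and used LL/SC in a history-independent universal construction [4] and hash table [5]. Our algorithm can replace that of [6] in both (Section 7).

The definitions in [4, 6] concern shared memory only. Our processes keep $O(\log(k+n))$ bits of private search state between operations, which those of [6] do not. Section 6.3 shows how to erase this state too, provided that one word can support both fetch-and-add and CAS.

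Both [6] and our algorithm use FAID to notice when an object is no longer in use. Theorem 19 shows that, for deterministic constant-time algorithms, read, write, swap, and CAS cannot take its place. By Theorem 18, it is history independence that causes this need.

### 1.3 Other Related Work

Bounded tags for LL/SC go back to Anderson and Moir [3] and Moir [17]. Jayanti and Petrovic [14] let each process draw sequence numbers from an interval while it searches, a little in each SC(), for the next free interval. Our tag generators build on this idea. Their algorithm uses $\Theta(n)$ base objects per LL/SC object, which is optimal for one constant-time object from bounded CAS objects and registers [1]. Aghazadeh and Woelfel [2] study bounded tagging in general. Linear total space is possible with unbounded sequence numbers [13].

Naderi-Semiromi and Woelfel [19] gave the first strongly linearizable constant-time LL/SC from bounded objects. It neither attains our space bound nor preserves QHI.

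We take the usage counts, the activity counters, and the protocol for resetting tags from [6]. Letting an object contribute to the usage count of its own tag comes from [7]. The read–announce–reread pattern is that of hazard pointers [16], and Lemma 5 adapts the counting argument for long-lived renaming by sequential test-and-set (see [18]). Round-robin helping is standard [10], and SC() calls help LL() calls in [15]. Our lower bound uses the round-based adversary of Jayanti [12].

## 2 Preliminaries

Processes $1,\dots,n$ run asynchronously and communicate by atomic steps on base objects. A CAS object supports Read() and CAS(). A FAID object supports Read(), FAI(), and FAD(), where the last two add or subtract one and return the previous value. Step complexity counts shared-memory steps, and space complexity counts base objects. We write $[N]=\{1,\dots,N\}$.

### 2.1 Sequential Specification

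We use the specification of [6, 7]. The state of object $i\in[m]$ consists of a value in $U$ and the set of processes that have an *open link* to it.

- Read($i$) returns the value.
- LL($i$) returns the value and opens the caller's link.
- CL($i$) closes the caller's link.
- VL($i$) reports whether the caller's link is open.
- SC($i,u$) returns False and has no effect if the caller's link is closed. Otherwise it stores $u$, closes all links to $i$, and returns True.
- Swap($i,u$), where provided, stores $u$, closes all links to $i$, and returns the old value.

### 2.2 Outstanding LL() Operations

A process has an *outstanding* LL($i$) from the invocation of LL($i$) until it completes an SC($i,\cdot$), a CL($i$), a Swap($i,\cdot$), or a VL($i$) that returns False. It has at most one per object. We assume a known bound $k\le mn$ on the total number of outstanding LL() operations. A bound of $\tau\le m$ per process gives $k=n\tau$.

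### 2.3 Strong Linearizability and QHI-Preserving LL/SC

An implementation is *linearizable* [11] if there is a function $h$ with the following property. For each execution $E$, $h(E)$ is a legal sequential execution that consists of all completed and some pending calls of $E$, and that respects their responses and real-time order. The implementation is *strongly linearizable* [9] if $h$ can be chosen so that $h(E)$ is a prefix of $h(E')$ whenever $E$ is a prefix of $E'$.

A configuration is *settled* if no call is pending and no LL() is outstanding. An implementation is *QHI-preserving* [6] if any two reachable settled configurations with the same $m$ values have the same shared memory.

## 3 Implementation

This section presents the basic algorithm, and Section 4 analyzes it. Section 5 then derives Theorem 1.

### 3.1 High-Level Description

Object $i$ is represented by a word $L[i]$ that contains a value, a *name*, and a *position*. The name and the position form the tag. A successful SC() increments the position if it is below a parameter $H$, and otherwise installs a new name. The basic algorithm uses $H=1$. We analyze every $H\ge1$, because Section 5 needs $H=3n$.

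A nonzero name is a triple $(p,b,c)$, where $p$ is the process that created it and $b$ is its *block*. All names with block $b$ share a usage count $R[b]$. A process prevents the reuse of a name by *pinning* it, which increments this count.

To create names, process $p$ keeps a current block $b$ and a probe index $c$. Whenever it needs a name, it reads $R[c]$. If the count is zero, $p$ moves to block $c$ and restarts its search at index 1. Otherwise it increments $c$. In both cases the resulting triple $(p,b,c)$ is safe to use, because $c$ has only increased since $p$ last found block $b$ unused.

An activity counter $C[i]$ counts the processes using object $i$. As in [6], the last one to leave tries to reset the tag to its initial value. A delayed reset may take effect after others have arrived, so SC() and VL() accept both the word that was read and its reset form.

### 3.2 Pseudocode

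Let $\lambda$ bound the number of names that a process keeps at one time in parameters and temporary variables. This is an absolute constant, since the code is not recursive. Put
$$K=2k+(\lambda+3)n,\qquad \mathrm{rest}(v)=(v,0,H).$$

**Shared data.**

- $L[i]$, for $i\in[m]$, is a CAS object holding $(\mathit{val},\mathit{name},\mathit{pos})$. The name is $0$ or lies in $[n]\times[K]\times[K]$, and $\mathit{pos}\in[H]$. Initially $L[i]=\mathrm{rest}(u_i)$, where $u_i$ is the initial value of object $i$.
- $C[i]$, for $i\in[m]$, and $R[b]$, for $b\in[K]$, are FAID objects, initially $0$.

**Process-local static data.** Each process has a dictionary $d$, initially $\bot$ everywhere, and a pair $(b,c)$, initially $(1,1)$.

The code is for process $p$. Braces group the statements of a branch.

```
Pin(g)
 1  if g ≠ 0 then R[g.block].FAI()

Unpin(g)
 2  if g ≠ 0 then R[g.block].FAD()

NewName()
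 3  if R[c].Read() = 0 then (b,c) ← (c,1) else c ← c+1
 4  g ← (p,b,c);  Pin(g);  return g

LL(i)
 5  CL(i);  C[i].FAI()
 6  x ← L[i].Read();  Pin(x.name)
 7  y ← L[i].Read()
 8  if y.name ≠ x.name then Unpin(x.name)
 9  if y.name = x.name or y.name = 0 then { d[i] ← y;  return y.val }
10  Leave(i);  return x.val

SC(i,u)
11  if d[i] = ⊥ then return False
12  ok ← Try(i, d[i], u)
13  if not ok then ok ← Try(i, rest(d[i].val), u)
14  CL(i);  return ok

Try(i,y,u)
15  if y.pos < H then return L[i].CAS(y, (u, y.name, y.pos+1))
16  g ← NewName()
17  if L[i].CAS(y, (u,g,1)) then { Unpin(y.name);  return True }
18  Unpin(g);  return False

Swap(i,u)
19  CL(i);  C[i].FAI();  g ← NewName()
20  x ← L[i].Swap((u,g,1))
21  Unpin(x.name);  Leave(i);  return x.val

VL(i)
22  if d[i] = ⊥ then return False
23  if L[i].Read() is d[i] or rest(d[i].val) then return True
24  CL(i);  return False

CL(i)
25  if d[i] ≠ ⊥ then { Unpin(d[i].name);  d[i] ← ⊥;  Leave(i) }

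Read(i)
26  return L[i].Read().val

Leave(i)
27  if C[i].FAD() > 1 then return
28  x ← L[i].Read();  if x.name = 0 then return
29  Pin(x.name)
30  if L[i].Read() = x then
31      if C[i].Read() = 0 then
32          if L[i].CAS(x, rest(x.val)) then Unpin(x.name)
33  Unpin(x.name)
```

The Swap() method is optional, and only line 20 uses a hardware swap.

### 3.3 Low-Level Description

An *update* is a successful CAS in line 15 or 17, or a swap in line 20. A *reset* is a successful CAS in line 32. No other step changes $L[i]$. An update always leaves a nonzero name. A reset changes a nonzero name to zero and keeps the value.

NewName() pins the name that it returns. If the name is installed, the pin stays in place until the name is removed from $L[i]$, and the process that removes it releases the pin. This is why a process that performs a reset calls Unpin() twice.

The NewName() calls of a process fall into *runs*. Its first run starts with the execution, and a new run starts whenever it reads zero in line 3. The names returned in one run have the same block and increasing third components, so they are distinct.

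## 4 Analysis

We analyze the code as if $R$ were infinite and all fields were unbounded. Lemma 5 and Theorem 6 show that bounded objects suffice.

### 4.1 Complexity

**Definition 2 (Pins and Presence).** The increment in Pin($g$) creates a *pin on $g$*, owned by the caller. The decrement in Unpin($g$) destroys a pin on $g$ owned by the caller. When a process changes $L[i]$ in line 17, 20, or 32, it takes over the pin owned by $L[i]$, if there is one. In lines 17 and 20 it also hands its pin on the new name to $L[i]$. A process is *present* at $i$ from an increment of $C[i]$ until its next decrement of $C[i]$.

**Lemma 3.**

(a) *$R[j]$ is the number of pins on names with block $j$, and $C[i]$ is the number of processes present at $i$.*

(b) *$L[i]$ owns one pin on its name if that name is nonzero, and no other pin. A process owns one pin for each entry of $d$ with a nonzero name (until it releases the pin in line 25), and at most two further pins during a call. The owner of a pin stores a copy of the pinned name.*

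(c) *A process with no pending call on $i$ is present at $i$ exactly if $d[i]\ne\bot$. Only present processes update $L[i]$. If $d[i]\neq\bot$, the process has an outstanding LL($i$).*

*Proof.* A pin created in line 6 is destroyed in line 8, or stays with $d[i]$ until line 25. A pin created in line 4 is handed to $L[i]$ or destroyed in line 18. A pin created in line 29 is destroyed in line 33. A pin taken over from $L[i]$ is destroyed in line 17, 21, or 32. This accounts for every Pin() and Unpin() call.

Each increment of $C[i]$ follows a CL($i$). It is matched by one Leave($i$), in line 10, in line 21, or, if $d[i]$ gets set, in line 25. Updates occur between such an increment and the matching Leave($i$). Finally, only LL($i$) sets $d[i]$, and every call that ends an outstanding LL($i$) returns with $d[i]=\bot$. ∎

**Lemma 4.** *If $L[i].\mathit{name}\neq0$ at point $t$, then some process has a pending call on $i$ or has $d[i]\ne\bot$ at $t$. In particular, at most $k+n$ elements of $L$ have nonzero names.*

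*Proof.* Suppose not. Then $C[i]=0$ at $t$. Some update of $L[i]$ has occurred, so $C[i]$ was once positive. Let $t_0$ be the last change of $C[i]$ before $t$. It is a decrement from 1 to 0, made by a Leave($i$) call that is complete by $t$.

No process is present at $i$ in $(t_0,t]$, so $L[i]$ is not updated in this interval. It is not reset either, as its name would then be zero at $t$. Hence the Leave($i$) call reads a nonzero name, passes the tests in lines 30 and 31, and resets $L[i]$. This is a contradiction. ∎

**Lemma 5 (Probe Bound).** *The variables $b$ and $c$ never exceed $K$.*

*Proof.* We follow the searches with imaginary tokens. Each process has a *current* token and a *searching* token. Initially its current token is *parked* at index 1.

When a process reads $R[j]\ne0$ in line 3, its searching token *passes* $j$. When it reads $R[j]=0$, that token parks at $j$ and becomes its current token, and a new searching token is created. By convention, a token passes 0 when it is created. A token parked at $j$ has therefore passed $0,\dots,j-1$, and it never passes $j$.

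A name created in line 4 *belongs* to its creator's current token, and so does every copy derived from it. A token is *alive* if it is current or searching, or if a name belonging to it is stored in $L$, in a dictionary, or in a variable of a pending call. We need three facts.

1. Each token is alive during an interval, since copies are made only from existing copies.
2. At most $2n+(k+n)+k+\lambda n=K$ tokens are alive at a time, by Lemmas 3 and 4.
3. If $R[j]\neq0$, some alive token is parked at $j$, by Lemma 3.

Let $N_j(t)$ be the number of tokens that are alive at $t$ and have passed $j$ by then. We show by induction on $j\le K$ that $N_j(t)\le K-j$ for all $t$. Fact 2 is the case $j=0$.

Let $j\geq1$ and $N_j(t)=s>0$. Let $t'\le t$ be the point at which the last of these $s$ tokens passes $j$. All $s$ of them have passed $j-1$ by $t'$, and by Fact 1 they are alive at $t'$. Since $R[j]\ne0$ at $t'$, Fact 3 gives a token that is alive and parked at $j$ at that point. It has passed $j-1$ and is not among the $s$ tokens. Thus
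$$s+1\le N_{j-1}(t')\le K-j+1,$$
which completes the induction. In particular, no token passes $K$. So $c\le K$ always, and every value of $b$ is an earlier value of $c$. ∎

**Theorem 6 (Worst-Case Complexity).** *Every method takes $O(1)$ steps. The algorithm uses $m$ CAS objects with tags of $\log(nK^2H)+O(1)$ bits, and $m+K$ FAID objects with values in $\{0,\dots,K\}$.*

*Proof.* The code has no loops. Lemma 5 bounds the names and the indices into $R$. We have $C[i]\le n$, and by Lemmas 3 and 4 there are at most $(k+n)+k+2n\le K$ pins. ∎

### 4.2 History Independence

**Theorem 7 (QHI-Preserving Property).** *In a settled configuration, all elements of $C$ and $R$ are zero, and $L[i]=\mathrm{rest}(L[i].\mathit{val})$ for every $i$.*

*Proof.* By Lemma 3(c), all dictionaries are empty and no process is present, so $C$ is zero. By Lemma 4, all names in $L$ are zero, and name zero occurs only with position $H$. By Lemma 3(b) there are no pins, so $R$ is zero. ∎

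Theorem 12 below shows that $L[i].\mathit{val}$ is the value of object $i$. Hence the algorithm is QHI-preserving.

### 4.3 Correctness

**Definition 8 (Versions and Phases).** The initialization of $L[i]$, and each update or reset of it, creates a *version*, which is *current* until it is replaced. Versions created by different steps are different, even if they are equal as words. A *phase* consists of a version created in line 17 or 20 and the consecutive versions that follow it through line 15. The versions of a phase share one nonzero name and have increasing positions.

If a process reads a version $y$ while it owns a pin on $y.\mathit{name}$, then it *holds* $y$ for as long as it keeps that pin.

**Lemma 9 (Protection Invariant).** *While a process holds a version $y$ of $L[i]$, the name in $L[i]$ equals $y.\mathit{name}$ only if the current version belongs to the phase of $y$. Consequently, $L[i]$ equals $y$ as a word only if $y$ is current.*

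*Proof.* Let $g=y.\mathit{name}$, let $\varphi$ be the phase of $y$, and let $t$ be the point at which $y$ was read. Suppose that another phase $\psi$ with name $g$ starts in $L[i]$ at $t'>t$, while $y$ is still held.

The names of $\varphi$ and $\psi$ come from two NewName() calls by the same process, namely the first component of $g$. A process makes its only attempt to install a name before it calls NewName() again. So the call for $\varphi$ is the earlier one. Names within a run are distinct, so the call for $\psi$ belongs to a later run. This run starts with a read of $R[g.\mathit{block}]=0$, after the first call and before $t'$.

However, the pin created by the first call exists until $\varphi$ ends, which is after $t$. The holder's pin exists throughout $[t,t']$. So $g$ is pinned when that run starts, contradicting Lemma 3(a). ∎

**Lemma 10.** *Suppose that a process is present at $i$ throughout an interval. Then no version of $L[i]$ created in the interval is replaced by a reset in the interval. In particular, after an update in the interval, the name in $L[i]$ stays nonzero until the interval ends.*

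*Proof.* A process that performs a reset holds the version that it read in line 30. By Lemma 9, this is the version that it replaces. That version was therefore current when the process read $C[i]=0$ in line 31. But $C[i]>0$ throughout the interval. ∎

**Lemma 11.** *Suppose that process $p$ sets $d[i]$ to a version $y$ that it read at point $t$. Until $p$ next calls CL($i$), the word $L[i]$ lies in $\{y,\mathrm{rest}(y.\mathit{val})\}$ exactly if $L[i]$ has not been updated since $t$.*

*Proof.* Without an update, the only possible change is a reset to $\mathrm{rest}(y.\mathit{val})$. Now suppose that an update has occurred. Process $p$ has been present since before $t$, so by Lemma 10 the name in $L[i]$ is nonzero. This excludes $\mathrm{rest}(y.\mathit{val})$, and it excludes $y$ if $y.\mathit{name}=0$. If $y.\mathit{name}\ne0$, then $p$ holds $y$, and Lemma 9 excludes it. ∎

**Theorem 12 (Linearizability).** *The basic algorithm is linearizable, and the value of object $i$ is $L[i].\mathit{val}$.*

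*Proof.* Ignore internal calls, and assign points to the other calls as follows.

- A CL(), and a call that returns in line 11 or 22, linearizes at its invocation.
- A Read(), a Swap(), and any other VL() linearize at lines 26, 20, and 23, respectively.
- Any other SC() linearizes at its successful CAS in Try(), or at its second unsuccessful one.
- An LL() linearizes at line 7 if it returns in line 9, and at the read in line 6 otherwise.

We omit pending LL() calls, and other pending calls that have not reached their points.

If an LL($i$) returns in line 10, then $y.\mathit{name}\notin\{x.\mathit{name},0\}$, so an update occurred between its two reads. Every completed LL($i$) thus has the following property, which is all that we use about its point.

> $(\ast)$ The call returns the value of $L[i].\mathit{val}$ at its point. Either it sets $d[i]$ to the version read at that point, or it leaves $d[i]=\bot$ and $L[i]$ is updated between that point and the response.

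We verify the responses by induction along the linearization. The updates are exactly the points of Swap() calls and successful SC() calls, and resets keep the value. So $L[i].\mathit{val}$ is the abstract value, and Read(), LL(), and Swap() respond correctly.

Consider an SC() or VL() on $i$ by $p$, and suppose first that $d[i]=\bot$ at its invocation. Then $p$ has never called LL($i$), or its last LL($i$) was of the second kind in $(\ast)$, or it has since completed a CL(), Swap(), SC(), or unsuccessful VL() on $i$. In each case its link is closed. For an unsuccessful SC() or VL(), this follows from the induction hypothesis. So the response False is correct.

Otherwise $d[i]=y$ was set by the last LL($i$) of $p$, and the link is open exactly if there has been no update since $y$ was read. By Lemma 11, VL() responds correctly, and SC() succeeds only if the link is open.

Finally, suppose that both CAS attempts of an SC() fail, and that the link is open at the second. By Lemma 11, $L[i]=\mathrm{rest}(y.\mathit{val})$ at the first attempt. Only an update can change such a word, so the second attempt succeeds. This is a contradiction. ∎

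## 5 Strong Linearizability

In Theorem 12, only the points of LL() calls depend on the future. We now replace that method.

### 5.1 High-Level Description

We drop Swap() and set $H=3n$. Positions $3p-2$, $3p-1$, and $3p$ of each phase are *stages* 1, 2, and 3 for process $p$. Each process has a mailbox, where it posts a request at the start of an LL(). Before an SC() replaces a version that is a stage for $p$, it tries to advance the request of $p$.

In stage 2, helpers offer the current value to $p$. If $p$ has not obtained a link by the time this value is overwritten, its LL() linearizes just before the overwrite. For this decision to be final, the offer must reach the mailbox before the overwrite, even if helpers are delayed. Stage 1 ensures this. Process $p$ must also learn whether the overwrite preceded its own last read, and stage 3 records what it needs for that.

A request has one of the states
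$$\mathsf{asked}<\mathsf{missed}<\mathsf{armed}<\mathsf{offered}<\mathsf{done}.$$
Helpers in stage $s$ apply the following partial function $f_s$:
$$
\begin{aligned}
f_1&:\ \mathsf{asked}\mapsto\mathsf{armed},\quad \mathsf{missed}\mapsto\mathsf{armed},\\
f_2&:\ \mathsf{asked}\mapsto\mathsf{missed},\quad \mathsf{armed}\mapsto\mathsf{offered},\\
f_3&:\ \mathsf{offered}\mapsto\mathsf{done}.
\end{aligned}
$$
States only increase, so a request changes state at most four times.

### 5.2 Pseudocode

The mailboxes form a separate instance $M$ of the basic algorithm, with $H=1$, with $n$ objects, and with at most $n$ outstanding LL() operations. A mailbox contains either $\bot$, its initial value, or a triple $(\mathit{obj},\mathit{state},\mathit{val})$.

We insert a call Help($i,d[i]$) between lines 11 and 12, and use the LL() below. In the code of process $p$, late($y$) means $y.\mathit{pos}\ge3p$.

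```
LL(i)
34  CL(i);  C[i].FAI()
35  M.LL(p);  M.SC(p, (i, asked, ⊥))
36  loop
37      x ← L[i].Read();  Pin(x.name)
38      y ← L[i].Read()
39      z ← M.Read(p)
40      w ← L[i].Read()
41      if z.state = done or (z.state = offered and late(w))
            then { Unpin(x.name);  v ← z.val;  break }
42      if x.name = y.name = w.name and late(y) = late(w)
            then { d[i] ← w;  v ← w.val;  break }
43      Unpin(x.name)
44  repeat M.LL(p) until M.SC(p, ⊥)
45  if d[i] = ⊥ then Leave(i)
46  return v

Help(i,y)
47  if y.name = 0 then return
48  q ← ⌈y.pos/3⌉;  s ← y.pos − 3(q−1)
49  repeat 5 times
50      z ← M.LL(q)
51      if z ≠ ⊥ and z.obj = i and f_s(z.state) is defined
                and L[i].Read() = y then
52          M.SC(q, (i, f_s(z.state), if s = 2 then y.val else z.val))
53      else M.CL(q)
```

### 5.3 Analysis

A pin created in line 37 is destroyed in line 41 or 43, or stays with $d[i]$. The increment in line 34 is matched in line 45 or 25. So Lemma 3 still holds. If line 42 stores a version with a nonzero name, the process holds that version. Mailboxes contain no names of the outer collection. The proofs of Lemmas 4, 5, and 9–11, of Theorem 7, and of the space bound in Theorem 6 therefore apply without change.

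By Theorem 12, the value of a mailbox changes only at the CAS step of a successful $M$.SC(), and $M$.Read() is a single atomic read. We do not need $M$ to be strongly linearizable. Line 52 can succeed only on a nonempty mailbox, so the $M$.SC() in line 35 always succeeds.

Fix an LL($i$) call by $p$. Let $J$ be the interval from the posting of its request in line 35 to the removal of the request in line 44, or to the end of the execution if there is no removal. Process $p$ is present at $i$ throughout $J$.

Call a version of $L[i]$ *new* if it is created during $J$. Call it a *stage-$s$ version* if it has a nonzero name and position $3(p-1)+s$. Each state change of the request is made in line 52 of a call Help($i,y$). We call the version $y$ the *author* of that change.

**Lemma 13.** *The author of a state change is current at some point between the previous change (or the posting) and this change. For every change except the first, the author is new and is a later version than the previous author.*

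*Proof.* The helper's $M$.SC() succeeds, so its $M$.LL() linearizes after the previous change or the posting. It then reads $L[i]=y$ in line 51. It holds $y$, so $y$ is current at that read by Lemma 9.

By the definition of $f_1,f_2,f_3$, consecutive changes are made in different stages. Their authors are therefore different versions, and they are current at successive points of $J$. ∎

**Lemma 14.** *Suppose that a new stage-$s$ version $Y$ is replaced during $J$. Then it is replaced by an update, and at some point while $Y$ is current, $f_s$ is undefined on the state of the request.*

*Proof.* By Lemma 10, an update replaces $Y$. Since $Y.\mathit{name}\ne0$, the update is made through line 12. By Lemma 9, the version in the updater's $d[i]$ is $Y$ itself. Its Help() call thus runs entirely while $Y$ is current, and hence within $J$.

Suppose that $f_s$ is defined on the state throughout this call. Then all five iterations reach line 52. Each iteration contains a state change, made either by its own $M$.SC() or by one that causes it to fail. But only four changes are possible. ∎

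**Lemma 15 (Offers Are Timely).** *The change to* offered *occurs while its author is current.*

*Proof.* Let $Y$ be the author. This change is not the first, so by Lemma 13, $Y$ is new and is current at some earlier point. Suppose that $Y$ is replaced before the change. By Lemma 14, at some point $t$ while $Y$ is current, the state is neither asked nor armed. It is still below offered, so it is missed.

Then the change to armed is not the first change either. By Lemma 13, its author is a new stage-1 version that precedes $Y$, and so is replaced before $t$. By Lemma 14, the state is at least armed before $t$. This is impossible, since states only increase. ∎

If the author of the change to offered is replaced during $J$, we call the replacing step the *delivery* for this LL() call. By Lemma 14, the delivery is an update. It creates a new stage-3 version in the same phase. By Lemma 15, the offer is already in the mailbox at that time. Hence the execution up to a given step determines whether that step is the delivery.

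**Lemma 16.** *The LL() call takes $O(1)$ steps.*

*Proof.* Call a step on $L[i]$ a *boundary* if it is a reset, starts a phase, or moves the position from $3p-1$ to $3p$. Other steps change neither the name nor the predicate late. So each iteration that reaches line 43 contains a boundary.

At most four boundaries in $J$ precede the second phase start in $J$. These are at most one reset (by Lemma 10), the first phase start, and one move to position $3p$ in each of at most two phases. After five unsuccessful iterations, two phases have therefore started in $J$.

The first of these phases cannot have ended with a reset, so it went through all $H$ positions. We apply Lemma 14 to its three stages for $p$ in turn. The state becomes at least armed, then at least offered, and then done. So the sixth iteration exits in line 41.

Each failed attempt in line 44 contains a state change, so that line makes at most five attempts. ∎

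**Lemma 17.** *Suppose that $p$ leaves the loop, and let $t$ be its last execution of line 40.*

(a) *If $p$ exits in line 41, then the delivery occurs before $t$, and $v$ is the value that the delivery overwrites.*

(b) *If $p$ exits in line 42, then no delivery occurs before $t$.*

*Proof.* (a) The state read in line 39 is at least offered. Let $Y$ be the author of the change to offered, so that $v=Y.\mathit{val}$. By Lemma 15, $Y$ is current at that change.

If $z.\mathit{state}=\mathsf{done}$, then by Lemma 13 a stage-3 version is current after that change and before line 39. Otherwise $w$ is late, and so differs from $Y$. In both cases $Y$ is replaced before $t$.

(b) Suppose that the delivery occurs before $t$, and let $Z$ be the stage-3 version that it creates. By Lemma 10, $w.\mathit{name}\neq0$. The three names compared in line 42 agree, so $p$ holds $y$. By Lemma 9, $y$ and $w$ belong to the same phase.

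If $Z$ belongs to this phase, then $w$ is late, and hence so is $y$. The delivery then precedes line 38, so $z.\mathit{state}\geq\mathsf{offered}$.

Otherwise $Z$ belongs to an earlier phase and is replaced before line 38. The state is at least offered while $Z$ is current. By Lemma 14, $z.\mathit{state}=\mathsf{done}$.

In both cases $p$ exits in line 41, a contradiction. ∎

*Proof of Theorem 1.* The step bound follows from Theorem 6 and Lemma 16, since Help() makes $O(1)$ calls on $M$.

The outer collection uses $2m+K=O(m+k+n)$ base objects, and its tags have $\log(3n^2K^2)+O(1)$ bits. The instance $M$ adds $O(n)$ objects, each of at most $\log|U|+O(\log(m+n))$ bits.

In a settled configuration every mailbox is empty, by line 44. The instance $M$ is then settled too, since each $M$.LL() is followed by an $M$.SC() or $M$.CL() within the same call. Applying Theorem 7 to both collections shows that the implementation is QHI-preserving.

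For strong linearizability, keep the points of Theorem 12 for all methods except LL(). Linearize an LL() at the earlier of the following two events:

- the execution of line 40 that makes it exit in line 42, with response $w.\mathit{val}$;
- its delivery, with the overwritten value as response. In this case it is placed immediately before the SC() that performs the delivery.

By Lemma 17, every completed LL() has such a point and returns the assigned response. It also satisfies $(\ast)$, where in the second case the delivery is the required update. The proof of Theorem 12 therefore shows that the resulting order is legal.

Let $h(E)$ list, in this order, the calls whose points occur in $E$. Whether an event is the point of a call, and which response the call is assigned, depend only on the execution up to and including that event. So extending $E$ only appends calls to $h(E)$. ∎

## 6 The Role of Fetch-and-Add

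### 6.1 Linear Space from CAS and Registers

**Theorem 18.** *Suppose that each process has at most $\tau$ outstanding LL() operations. Then $m$ LL/SC objects have a deterministic, strongly linearizable implementation with $O(1)$ worst-case step complexity from $O(m+n\tau)$ CAS objects and registers of $\log|U|+O(\log(m+n))$ bits each. This implementation does not preserve QHI.*

*Proof.* We modify the outer collection of Section 5 as described below. We modify $M$ in the same way, with $(n,1)$ in place of $(m,\tau)$.

Remove $C$, $R$, Leave(), and the Unpin() calls in Try(). Give each process $\tau$ registers. In LL() and CL(), a process pins a nonzero name by writing it into one of its unused registers, and unpins it by clearing that register.

Let $W_1,\dots,W_N$, with $N=m+n\tau$, list first the elements of $L$ and then all these registers. Each process keeps a triple $(b,c,j)$, initially $(1,1,1)$, and creates names as follows.

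```
NewName()
    x ← W_j.Read()
    if c = b or x contains a name of the form (p,c,·,·) then (c,j) ← (c+1,1)
    else if j < N then j ← j+1
    else (b,c,j) ← (c,1,1)                 // a new run starts
    return (p,b,c,j)
```

The names in a run are distinct, since $(c,j)$ increases lexicographically. Consecutive runs have different blocks.

When a run of $p$ starts, at most $\Lambda=m+2n\tau+\lambda n$ names are stored in shared and local variables. During the run, $p$ creates only names with the run's own block. So it rejects at most $\Lambda+1$ values of $c$, and $b,c\le\Lambda+2$. Names thus have $O(\log(m+n))$ bits.

We next prove Lemma 9 for this generator. Define $g,\varphi,\psi,t,t'$ as in its proof. The two NewName() calls belong to different runs with the same block, so another run lies between them. After $\varphi$ starts and before $\psi$ starts, the creator of $g$ therefore reads $W_1,\dots,W_N$ in order, without seeing a name of its own with block $g.\mathit{block}$.

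Its read of $L[i]$ must come after $\varphi$ ends, and hence after $t$. It reads the holder's register later still, but before $t'$. That register contains $g$ throughout $[t,t']$, a contradiction.

There are no resets, so the conclusion of Lemma 10 holds for every interval. The arguments for Lemma 11, Theorem 12, Lemmas 13–17, and strong linearizability depend on the counters only through Lemmas 9 and 10. They apply as before. ∎

### 6.2 A Lower Bound for Preserving History Independence

**Theorem 19.** *Consider a deterministic, linearizable, QHI-preserving implementation of one LL/SC object for $n$ processes. Suppose that its base objects, of any number and size, support only read, write, swap, and CAS. If every LL(), SC(), and CL() takes at most $T$ steps, then $2T\cdot4^T\ge n-1$. Hence $T=\Omega(\log n)$.*

*Proof.* We treat a write as a swap whose response is ignored. Let processes $1,\dots,n-1$ complete one LL() each, and let $D$ be the resulting configuration.

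From $D$, these processes each execute CL(), in an execution $E$ of $T$ rounds. In each round, every unfinished process takes one step. The steps on an object $o$ that has value $a$ at the start of the round are ordered in three groups:

1. reads, and CAS steps that would leave the value $a$ unchanged;
2. the other CAS steps, of which exactly the first succeeds;
3. swaps.

For each process or object $X$ we define a set of processes $I_r(X)$. Let $I_0(p)=\{p\}$ and $I_0(o)=\emptyset$. For an object $o$ accessed in round $r$, let $f$ be the first process in group 2, and let $\ell$ be the last process in group 3. For a process $p$ in group 3, let $p^-$ be its predecessor in that group. For $o$, and for each $p$ that accesses $o$, set
$$
\begin{aligned}
B&=I_{r-1}(o)\cup I_{r-1}(f),\\
I_r(o)&=B\cup I_{r-1}(\ell),\\
I_r(p)&=B\cup I_{r-1}(p)\cup I_{r-1}(p^-).
\end{aligned}
$$
Terms for processes that do not exist are omitted. All other sets are unchanged in round $r$. The sets grow with $r$, and $|I_r(X)|\le4^r$.

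For a set $S$ of processes, let $E_S$ keep the round-$r$ step of $p$ exactly if $I_{r-1}(p)\subseteq S$. Processes outside $S$ do not invoke CL() in $E_S$. We claim that $E_S$ is an execution from $D$, and that every $X$ with $I_r(X)\subseteq S$ has the same state after round $r$ in $E_S$ as in $E$.

We argue by induction on $r$. A process whose round-$r$ step is kept starts the round in the same state, so it applies the same operation as in $E$. If $B\subseteq S$, then $o$ starts the round with value $a$, and the step of $f$ is kept. So the kept steps in groups 1 and 2 get the same responses as in $E$, and $o$ has the same value before group 3. If the step of $p^-$ is also kept, or there is no $p^-$, then a swap by $p$ gets the same response. If the step of $\ell$ is kept, or there is no $\ell$, then $o$ ends the round with the same value. This proves the claim.

The configuration after $E$ is settled. Let process $n$ now run alone, performing an LL() and then an SC() that writes back the value it read. The SC() succeeds, and the new configuration is settled with the same value. By the QHI-preserving property, these two calls leave shared memory as they found it.

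The two calls access a set $Q$ of at most $2T$ objects. Put $S=\bigcup_{o\in Q}I_T(o)$, so that $|S|\le2T\cdot4^T$. The objects in $Q$ have the same values after $E_S$ as after $E$. So after $E_S$, process $n$ also completes a successful SC() and leaves shared memory as it found it.

Suppose that some $p\le n-1$ is not in $S$. If $p$ runs an SC() alone directly after $E_S$, it must succeed. If it does so after the two calls of process $n$, it must fail. But the state of $p$ and the shared memory are the same in both cases. Hence $|S|\ge n-1$. ∎

### 6.3 Erasing the Private State

**Proposition 20.** *Suppose that a word can support both fetch-and-add and CAS. With $O(n)$ such words of $O(\log(k+n))$ bits added, Theorem 1 holds with the further guarantee that all process-local static data has its initial value in every settled configuration.*

*Proof.* In each of the two collections, move the pair $(b,c)$ of process $p$ into a shared word $G[p]=(\mathit{count},b,c)$, initially $(0,1,1)$. We change three methods.

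- To pin a name created by $p$, first add 1 to the count in $G[p]$, and then increment $R$.
- To unpin it, decrement $R$, and then subtract 1 from the count. If this leaves $(0,b,c)$, apply $G[p].\mathrm{CAS}((0,b,c),(0,1,1))$.
- In NewName(), $p$ first adds 1 to its count and thereby learns $(b,c)$. It executes line 3, adds the difference between the new and old pairs to $G[p]$, and increments $R[b]$.

The count is at most the number of pins plus $n$. It is positive while a name of $p$ is pinned, and from the first step of a NewName() call by $p$ until that call ends. While it is positive, only $p$ changes the pair.

Regard a successful CAS on $G[p]$ as the start of a new run, in which $p$ receives two new tokens as it does initially. The proof of Lemma 5 is then unchanged. The proof of Lemma 9 needs only that, when a run of $p$ starts, no name of $p$ with that run's block is pinned. This remains true.

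In a settled configuration, the last fetch-and-add on $G[p]$, if there was one, left the count at zero. It was followed by a CAS that either restored $(0,1,1)$ or found it already restored. The only remaining private static data are the dictionaries, which are empty. ∎

## 7 Implemented LL/SC in Existing History-Independent Algorithms

Section 5 of [6] explains how to adapt the universal construction [4] and the hash table [5] so that each process has $O(1)$ outstanding LL() operations, and none between its own operations. These adaptations rely on the LL/SC interface and the QHI-preserving property, so they also apply to Theorem 1.

In the universal construction, the LL/SC layer then has logarithmic tags and constant step complexity without introducing randomness. A hash table with $m=\Omega(n)$ cells remains quiescently history-independent and uses $O(m)$ base objects. Each of its LL/SC operations takes $O(1)$ steps in every execution, so the LL/SC layer no longer places any restriction on the scheduler.

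## 8 Conclusion

Randomization is not needed for QHI-preserving LL/SC with constant step complexity and $O(m+n\tau)$ bounded base objects, and strong linearizability comes at no further asymptotic cost. Without history independence, CAS and registers achieve the same step and space bounds. With it, a deterministic algorithm using only read, write, swap, and CAS needs logarithmically many steps.

Several questions remain open. We do not know whether a deterministic algorithm can achieve these bounds with tags of $\log(n\tau)+O(1)$ bits, or whether the additive $n$ in Theorem 1 is necessary. It would also be interesting to make Swap() strongly linearizable, and to extend Theorem 1 to multi-word values.
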